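\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=0.9in]{geometry}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\idx}{idx}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\large\bf A complete fixed point rule for low-rank gluings\\ of inhibition-dominated threshold-linear networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
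\end{center}

\begin{abstract}
Londoño Álvarez recently proved that, in a low-rank gluing of inhibition-dominated threshold-linear networks (TLNs) with uniform input, every fixed point support is a union of supports of the modules. Which unions occur was determined for rank-1 gluings and for cyclic unions. We determine them for all low-rank gluings. The global fixed points are exactly the concatenations of rescaled local fixed points whose scale factors form a fixed point of an explicit quotient TLN with one node per module. We also prove a converse: if all modules have at least three neurons, low-rank gluings are the only inhibitory couplings under which supports decompose for every choice of modules, and three cannot be lowered to two. For generalized combinatorial TLNs (gCTLNs) on composite graphs, the quotient is a gCTLN on the skeleton. This yields complete gluing rules for all powers of directed cycles, which include the known disjoint, cyclic and clique unions, and for all doubly regular tournaments. For an arbitrary skeleton, we characterize the sets of modules whose local supports always combine into a global one, by a criterion that can be tested in polynomial time.

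\medskip
\noindent\textbf{Relevance to life sciences.} Consider a model circuit in which each neuron inhibits all neurons of any other given area equally. At steady state, the other areas can silence an area or change its gain, but cannot alter the relative firing rates in its patterns. The patterns that can be expressed together are computed by a network with one unit per area.

\medskip
\noindent\textbf{Mathematical content.} The quotient rule comes from positive homogeneity and requires no nondegeneracy. In nondegenerate networks it makes the fixed point index multiplicative, and if the weights are also symmetric it determines stability. The graph results use convex separation, Perron--Frobenius theory and a trace identity.
\end{abstract}

\section{Introduction}

When recurrent networks are wired together, one would like to predict the states of the assembly from those of its parts. Threshold-linear networks (TLNs) are a nonlinear setting in which this can be done exactly. For combinatorial TLNs (CTLNs), whose weights are read off a directed graph, Curto, Geneson and Morrison \cite{CGM} introduced composite graphs and found the fixed point supports of disjoint, clique and cyclic unions. Parmelee, Londoño Álvarez, Curto and Morrison \cite{PLCM} extended this theory to simply-embedded partitions.

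The closest work to ours is that of Londoño Álvarez \cite{LA}, who introduced low-rank gluings of inhibition-dominated TLNs. Theorem 1 of \cite{LA} says that each global fixed point support is a union of local ones, at most one per module. This condition is not sufficient. The unions that occur are identified in \cite[Theorem 2]{LA} for the subclass of rank-1 gluings, and in \cite[Theorems 3 and 4]{LA} for the three classical unions of generalized CTLNs (gCTLNs), a family introduced in \cite{Curto}.

Here we give a necessary and sufficient condition for every low-rank gluing, together with the firing rates at each fixed point. We then show that, for modules of size at least three, no other coupling makes supports decompose for all modules. Thus both the conclusion and the hypothesis of the compositionality theorem are made exact. In the graph setting we obtain infinitely many new gluing rules, and we characterize, for any skeleton, the unions that are supports regardless of components and parameters.

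Our main tool is a quotient network. Quotients over equitable partitions or classes of interchangeable nodes have been used for threshold networks before \cite{Boudourides,Liu}. They describe states that are constant on each class. Our modules have arbitrary inhibitory weights, and the quotient depends on a chosen fixed point of each. A closer analogue is composition-consistency in social choice, where the optimal strategies of a symmetric zero-sum game are assembled from those of its components and of a summary game \cite{LLL,BBS}.

\paragraph{Roadmap.} Section \ref{sec:example} gives an example, Section \ref{sec:main} states the theorems for general weights, and Section \ref{sec:graphs} treats graph-based networks. All proofs are in Section \ref{sec:proofs}. Section \ref{sec:discussion} discusses scope and open questions.

\section{Results}

A TLN $(W,\theta)$ on the neurons $[n]=\{1,\dots,n\}$ is the system
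\[
\frac{dx}{dt}=-x+[Wx+\theta\one]_+ ,
\]
where $\theta>0$, $\one$ is the all-ones vector, and $[\cdot]_+=\max\{0,\cdot\}$ acts entrywise. Throughout, $W$ is inhibition-dominated, or \emph{competitive}: $W_{ij}\le0$ and $W_{ii}=0$. We write $\FP(W,\theta)$ for the set of supports of fixed points, and $W_\sigma$ for the principal submatrix on $\sigma$. The network is \emph{nondegenerate} if, for every nonempty $\sigma$, the matrix $I-W_\sigma$ is invertible and $(I-W_\sigma)^{-1}\one$ has no zero entry. We assume this only where we say so.

\subsection{Local and global fixed points}\label{sec:example}

\begin{definition}[\cite{LA}]
Let $\tau_1,\dots,\tau_N$ partition $[n]$, with $N\ge2$, and put $W_\ell=W_{\tau_\ell}$. The network is a \emph{low-rank gluing} of the modules $(W_\ell,\theta)$ if there are vectors $\gamma_{k\ell}\in\RR^{\tau_\ell}$ with
\[
W_{\tau_k,\tau_\ell}=\one\gamma_{k\ell}\T\qquad(k\ne\ell).
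\]
It is a \emph{rank-1 gluing} if $\gamma_{k\ell}$ does not depend on $k$.
\end{definition}

Fixed points of an isolated module are \emph{local}, and those of $(W,\theta)$ are \emph{global}. A local support \emph{survives} if it is also a global support, and \emph{dies} otherwise. In a nondegenerate rank-1 gluing, the global supports are the nonempty unions of survivors, at most one per module, and the unions of dying supports, exactly one per module \cite[Theorem 2]{LA}.

This rule fails for other low-rank gluings. Take the modules $\{1,2\},\{3\},\{4\}$ and
\begin{equation}\label{eq:example}
W=\left[\begin{array}{cc|c|c}
0&-2&-2&-1/2\\
-2&0&-2&-1/2\\ \hline
-1/2&-3&0&-2\\ \hline
-2&-1/2&-1/2&0
\end{array}\right].
\end{equation}
The local supports are $\{1\},\{2\},\{1,2\},\{3\},\{4\}$, and all of them die. Yet, of the 15 possible unions, the global supports are $\{1,3,4\}$, $\{2,4\}$ and $\{1,2,4\}$. Whether neuron 3 fires depends on the state of the first module. Our first theorem describes this dependence in general.

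\subsection{Main theorems: the quotient rule and its converse}\label{sec:main}

\begin{definition}
Let $X_\ell$ be the set of fixed points of $(W_\ell,1)$. For $\xi=(\xi_1,\dots,\xi_N)\in X_1\times\dots\times X_N$, the \emph{quotient} $Q(\xi)$ of a low-rank gluing is the competitive $N\times N$ matrix
\[
Q(\xi)_{k\ell}=\gamma_{k\ell}\T\xi_\ell\quad(k\ne\ell),\qquad Q(\xi)_{\ell\ell}=0 .
\]
\end{definition}

\begin{theorem}[quotient rule]\label{thm:quotient}
Let $(W,\theta)$ be a low-rank gluing.
\begin{enumerate}
\item Its fixed points are exactly the vectors $x=(v_1\xi_1,\dots,v_N\xi_N)$, where $\xi\in X_1\times\dots\times X_N$ and $v$ is a fixed point of $(Q(\xi),\theta)$.
\item Suppose the modules are nondegenerate. Choose $\sigma_\ell\in\FP(W_\ell,\theta)$ for each $\ell$, and let $\xi_\ell$ be the element of $X_\ell$ with support $\sigma_\ell$. Then for every $\omega\subseteq[N]$,
\[
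\bigcup_{\ell\in\omega}\sigma_\ell\in\FP(W,\theta)\quad\Longleftrightarrow\quad\omega\in\FP(Q(\xi),\theta).
\]
\end{enumerate}
\end{theorem}

Theorems 1 and 2 of \cite{LA} both follow (Section \ref{sec:pf-quotient}). Since a competitive TLN always has a fixed point, every choice of one local support per module has a nonempty subfamily whose union is a global support.

In \eqref{eq:example}, the first module has the fixed points $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. They give $(Q_{21},Q_{31})=(-\frac12,-2)$, $(-3,-\frac12)$ and $(-\frac76,-\frac56)$. The only support of the first quotient is $\{1,2,3\}$, and the only support of the other two is $\{1,3\}$. These are the three global supports listed above.

Next we show that the hypothesis on the coupling is necessary. Call a partitioned network \emph{compositional} if $\sigma\cap\tau_\ell\in\FP(W_\ell,\theta)\cup\{\emptyset\}$ for all $\sigma\in\FP(W,\theta)$ and all $\ell$.

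\begin{theorem}[converse]\label{thm:converse}
Suppose $|\tau_\ell|\ge3$ for all $\ell$, and fix nonpositive weights between distinct modules. The following are equivalent.
\begin{enumerate}
\item These weights have the form of a low-rank gluing.
\item The network is compositional for every choice of competitive modules $W_1,\dots,W_N$.
\end{enumerate}
If (a) fails, compositionality fails on a nonempty open set of module weights. The equivalence is false for two modules of size two.
\end{theorem}

The quotient also carries information about stability. For a fixed point $x$ with support $\sigma$, let $\idx(x)=\sgn\det(I-W_\sigma)$, and let $u(x)$ be the number of eigenvalues of $-I+W_\sigma$ with positive real part. For $\xi_\ell$ and $v$ these quantities are computed from $W_\ell$ and $Q(\xi)$.

\begin{theorem}[index and stability]\label{thm:index}
Let $x=(v_1\xi_1,\dots,v_N\xi_N)$ be a fixed point of a nondegenerate low-rank gluing, written as in Theorem \ref{thm:quotient}, and let $\omega=\supp v$. Then
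\[
\idx(x)=\idx(v)\prod_{\ell\in\omega}\idx(\xi_\ell).
\]
If $W$ is symmetric, then $u(x)=u(v)+\sum_{\ell\in\omega}u(\xi_\ell)$, and $x$ is stable if and only if $v$ and all $\xi_\ell$ with $\ell\in\omega$ are stable. Without symmetry this equivalence fails, even for a rank-1 gluing on three neurons.
\end{theorem}

\subsection{Gluing rules for graph-based TLNs}\label{sec:graphs}

Graphs are directed and have no loops. The gCTLN on a graph $G$ with parameters $0<\eps_j<1$ and $\delta_j>0$ has off-diagonal weights $W_{ij}=-1+\eps_j$ if $j\to i$, and $W_{ij}=-1-\delta_j$ otherwise. It is a CTLN if the parameters do not depend on $j$. We write $\FP(G)$ for its supports, with the parameters understood and inherited by induced subgraphs.

Let $H$ be a graph on $[N]$. The \emph{composite graph} with \emph{skeleton} $H$ and components $G_1,\dots,G_N$ is obtained by replacing each node $\ell$ by $G_\ell$, and each edge $\ell\to k$ by all edges from $G_\ell$ to $G_k$ \cite{CGM}. Its gCTLNs are low-rank gluings.

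\begin{theorem}[reduction to the skeleton]\label{thm:skeleton}
Every quotient of a gCTLN on a composite graph $G$ is a gCTLN on its skeleton $H$. Given a family $\mathcal F$ of subsets of $[N]$, the gluing rule
\begin{equation}\label{eq:rule}
\FP(G)=\Big\{\bigcup_{\ell\in\omega}\sigma_\ell\ \Big|\ \omega\in\mathcal F,\ \sigma_\ell\in\FP(G_\ell)\Big\}
\end{equation}
holds for all components and parameters if and only if $\FP(H)=\mathcal F$ for all gCTLN parameters on $H$.
\end{theorem}

We give two infinite families of such skeletons. For $0\le r<N$, let $C_N^r$ be the $r$th power of the directed cycle: its nodes are $\ZZ_N$, and $\ell$ has edges to $\ell+1,\dots,\ell+r$. A tournament with adjacency matrix $A$ is \emph{doubly regular} if $S=A-A\T$ satisfies $S\one=0$ and $S^2=J-NI$, where $J=\one\one\T$. The Paley tournaments are examples, for all prime powers $N\equiv3\pmod4$.

\begin{theorem}[new gluing rules]\label{thm:rules}
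For arbitrary components and gCTLN parameters, \eqref{eq:rule} holds in the following cases.
\begin{enumerate}
\item $H=C_N^r$, and $\mathcal F$ consists of the nonempty unions of residue classes modulo $\gcd(N,r)$.
\item $H$ is a doubly regular tournament, and $\mathcal F=\{[N]\}$.
\end{enumerate}
\end{theorem}

The cases $r=0$, $r=1$ and $r=N-1$ of (a) are the disjoint, cyclic and clique union rules of \cite{CGM,LA}. For $N=6$ and $r=2$, the rule says that the active modules are the even ones, the odd ones, or all six.

\paragraph{Arbitrary skeletons.} Call a nonempty set $\omega\subseteq[N]$ \emph{forced} in $H$ if $\bigcup_{\ell\in\omega}\sigma_\ell\in\FP(G)$ for every composite graph $G$ with skeleton $H$, all gCTLN parameters, and all $\sigma_\ell\in\FP(G_\ell)$. Our convention for adjacency matrices is that $A_{ij}=1$ if $j\to i$, and $A_{ij}=0$ otherwise. For the adjacency matrix $A$ of $H$, define the polyhedral cone
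\[
K=\{(a,b,c)\in\RR^\omega_{\ge0}\times\RR^\omega_{\ge0}\times\RR\mid (A_\omega+I)a+A_\omega b=c\one\}.
\]
A point of $K$ is \emph{matched} if $\supp a=\supp b$, and \emph{full} if $\supp a=\supp b=\omega$.

\begin{theorem}[forced unions]\label{thm:forced}
Fix any $0<\eps<1$ and $\delta>0$. For a graph $H$ and a nonempty set $\omega$ of its nodes, the following are equivalent.
\begin{enumerate}
\item $\omega$ is forced.
\item The property defining a forced set holds for CTLNs with the parameters $\eps,\delta$.
\item The following three conditions hold:
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item $K$ has a full point;
\item every nonzero matched point of $K$ is full;
\item for each $k\notin\omega$, we have $\sum_{j\in\omega}A_{kj}(a_j+b_j)\le c$ throughout $K$.
\end{enumerate}
\end{enumerate}
Given $H$ and $\omega$, these conditions can be decided in time polynomial in $N$.
\end{theorem}

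Survival rules for cycles and other motifs in gCTLNs were asked for in \cite{LA}. Taking single-node components, Theorem \ref{thm:forced} decides when any given motif is a support for all parameters. For cycles the answer is an edge count.

\begin{corollary}\label{cor:cycle}
If $\omega$ induces a directed cycle, then $\omega$ is forced if and only if each node outside $\omega$ receives at most one edge from $\omega$.
\end{corollary}

Conditions (F1) and (F2) say that $\omega$ is forced in the subgraph it induces. This imposes strong regularity unless that subgraph can be decomposed further. A set $\rho$ of nodes is \emph{simply-embedded} if each node outside $\rho$ has edges to all of $\rho$ or to none of it \cite{PLCM}. Call $H$ \emph{indecomposable} if it has no such set with $1<|\rho|<N$.

\begin{definition}
A \emph{balancing matrix} for $H$ is an irreducible real $N\times N$ matrix $Y$ with zero row and column sums such that, for $i\ne j$,
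\[
Y_{ij}\ge0\ \text{ and }\ (YA)_{ij}=-Y_{ij}\quad\text{if } i\to j,\qquad\qquad
Y_{ij}\le0\ \text{ and }\ (YA)_{ij}=0\quad\text{if } i\not\to j .
\]
Irreducible means that the nonzero off-diagonal entries form a strongly connected graph.
\end{definition}

\begin{theorem}[structure of forced skeletons]\label{thm:structure}
Let $H$ have $N\ge2$ nodes.
\begin{enumerate}
\item If $H$ has a balancing matrix, then $[N]$ is forced and all nodes of $H$ have the same in-degree.
\item If $H$ is indecomposable and $[N]$ is forced, then $H$ has a balancing matrix.
\item Every strongly regular graph with parameters $(N,d,\lambda,\mu)$ and $0<\mu<d$, with its edges taken in both directions, has a balancing matrix.
\end{enumerate}
\end{theorem}

A CTLN on a graph of uniform in-degree has a fixed point of full support \cite{CGM}. Parts (a) and (b) give a converse for indecomposable graphs that have such a fixed point for all gCTLN parameters. Indecomposability cannot be dropped: in the disjoint union of a node and a 2-clique, the full set is forced but the in-degrees differ.

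\section{Proofs}\label{sec:proofs}

\subsection{Technical background}

We use the following form of the Perron--Frobenius theorem \cite{BP}.

\begin{quote}
(PF) Let $L$ be an irreducible square matrix with nonpositive off-diagonal entries. If $L$ has a positive left or right null vector, then its left and right kernels are lines spanned by positive vectors.
\end{quote}

We also use Motzkin's transposition theorem \cite{Schrijver}: the system $M_1z>0$, $M_2z\ge0$, $M_3z=0$ has no solution if and only if $y_1\T M_1+y_2\T M_2+y_3\T M_3=0$ for some $y_1,y_2,y_3$ with $y_1,y_2\ge0$ and $y_1\ne0$. Vector inequalities are entrywise.

The first lemma gives the response of a module to a uniform input of either sign.

\begin{lemma}\label{lem:response}
Let $V$ be competitive and let $X$ be the set of fixed points of $(V,1)$. Then $X\neq\emptyset$ and $0\notin X$. For every $h\in\RR$, the solutions of $x=[Vx+h\one]_+$ are exactly the vectors $[h]_+\xi$ with $\xi\in X$.
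\end{lemma}

\begin{proof}
The map $x\mapsto[Vx+\one]_+$ sends the unit cube to itself, so Brouwer's theorem gives a fixed point. The map does not fix $0$. For $h>0$, divide the equation by $h$. For $h\le0$, any solution has $x\ge0$, hence $Vx+h\one\le0$, hence $x=0$; and $0$ is a solution.
\end{proof}

In particular, supports do not depend on $\theta$, and we may take $\theta=1$ when convenient.

\subsection{Proof of Theorem \ref{thm:quotient}: the quotient rule}\label{sec:pf-quotient}

\begin{proof}
(a) Write $x=(x_1,\dots,x_N)$ in blocks and put $h_k(x)=\theta+\sum_{\ell\ne k}\gamma_{k\ell}\T x_\ell$. The fixed point equations are $x_k=[W_kx_k+h_k(x)\one]_+$ for $k\in[N]$. By Lemma \ref{lem:response}, they hold if and only if there is $\xi\in\prod_\ell X_\ell$ with
\begin{equation}\label{eq:block}
x_k=[h_k(x)]_+\,\xi_k\qquad\text{for all }k.
\end{equation}
Whenever $x=(v_1\xi_1,\dots,v_N\xi_N)$, we have $h_k(x)=(Q(\xi)v)_k+\theta$. So if \eqref{eq:block} holds, then $v_k=[h_k(x)]_+$ defines a fixed point of $(Q(\xi),\theta)$. Conversely, if $v$ is a fixed point of $(Q(\xi),\theta)$, then $x=(v_1\xi_1,\dots,v_N\xi_N)$ satisfies \eqref{eq:block}.

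(b) The implication from right to left follows from (a). Conversely, let $x$ be a fixed point with support $\bigcup_{\ell\in\omega}\sigma_\ell$, and write $x=(v_1\xi'_1,\dots,v_N\xi'_N)$ as in (a). Then $\supp v=\omega$. For $\ell\in\omega$ we have $\xi'_\ell=\xi_\ell$, since a nondegenerate module has at most one fixed point per support. Column $\ell$ of the quotient depends only on the $\ell$th local fixed point, so $Q(\xi)v=Q(\xi')v$. Hence $v$ is a fixed point of $(Q(\xi),\theta)$.
\end{proof}

Theorem 1 of \cite{LA} follows by taking supports in (a). To recover the rank-1 rule, suppose $Q_{k\ell}=g_\ell\le0$ for all $k\ne\ell$. Nondegeneracy gives $g_\ell\ne-1$, and $\sigma_\ell$ survives exactly when $1+g_\ell<0$. Put $c=\theta+\sum_\ell g_\ell v_\ell$. A vector $v\ge0$ with support $\omega\ne\emptyset$ is a fixed point if and only if $(1+g_\ell)v_\ell=c$ on $\omega$, and $c\le0$ in case $\omega\ne[N]$. Thus the numbers $1+g_\ell$, $\ell\in\omega$, must share a sign, which must be negative if $\omega\ne[N]$. If they do, the equations are solved by $c=\theta/\big(1-\sum_{\ell\in\omega}g_\ell/(1+g_\ell)\big)$, which has that same sign.

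\subsection{Proof of Theorem \ref{thm:converse}: the converse}

\begin{proof}
Theorem \ref{thm:quotient} shows that (a) implies (b). Suppose (a) fails, and take $\theta=1$. We construct modules for which $[n]$ is a global support while one module has no local fixed point of full support.

Let $C_{ij}=-W_{ij}$ for $i,j$ in different modules, and $C_{ij}=0$ otherwise. Two neurons of some module have different rows in $C$. Label them $1,2\in\tau_1$, in such a way that $(Cz)_2>(Cz)_1$ for some $z>0$. Neither number involves the coordinates of $z$ in $\tau_1$. Rescaling those coordinates, we may assume
\begin{equation}\label{eq:gap}
(Cz)_2-(Cz)_1=\tfrac12\sum_{j\in\tau_1}z_j .
\end{equation}
Choose a permutation $\pi$ of $[n]$ that acts as a single cycle on each module, with $\pi(1)=2$. It has no fixed points, and $\pi(2)\ne1$ because $|\tau_1|\ge3$.

For $R>0$, define a matrix $M$ that agrees with $C$ between modules, and has the following entries within modules.
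\begin{itemize}
\item In row $i\ne1$, put $M_{ii}=1$ and $M_{ij}=\frac12$ for $j\notin\{i,\pi(i)\}$. Choose $M_{i\pi(i)}$ so that $(Mz)_i=R$. This entry is $R/z_{\pi(i)}$ plus a constant.
\item In row $1$, put $M_{1j}=M_{2j}+\frac12$ for all $j\in\tau_1$.
\end{itemize}
Since $M_{21}=\frac12$, we have $M_{11}=1$. By \eqref{eq:gap}, $(Mz)_1=(Mz)_2$, so $Mz=R\one$.

Subtract row 2 from row 1. The new first row is independent of $R$ and has the entry $\frac12$ in column $\pi(1)$. Every other row $i$ involves $R$ only in column $\pi(i)$. Thus $\det M$ is a polynomial in $R$ whose coefficient of $R^{n-1}$ is $\pm\frac12\prod_{i\ne1}z_{\pi(i)}^{-1}\ne0$.

Take $R$ so large that $M$ is invertible and all its entries within modules are positive. Then $W=I-M$ is competitive and has the prescribed coupling. Since $M^{-1}\one=z/R>0$, we have $[n]\in\FP(W,1)$. But row 1 of $M_{\tau_1}$ exceeds row 2 in every entry, so $M_{\tau_1}\xi=\one$ has no positive solution, and $\tau_1\notin\FP(W_1,1)$. Invertibility and all these strict inequalities persist under small changes of the off-diagonal module weights. This gives the open set.

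For the last assertion, let $\tau_1=\{1,2\}$ and $\tau_2=\{3,4\}$. Let all weights from $\tau_1$ to $\tau_2$ be $-2$, and let $W_{\tau_1,\tau_2}$ have unequal rows with entries in $(-\frac14,0]$. Then (a) fails. Take any competitive modules and any fixed point $x$, and note that $x\le\one$. The second module receives uniform input, so by Lemma \ref{lem:response} its support is local or empty. If it is empty, $(x_1,x_2)$ is a local fixed point.

Otherwise that input is positive, so $x_1+x_2<\frac12$. The inputs $h_i=1+W_{i3}x_3+W_{i4}x_4$, $i=1,2$, exceed $\frac12$. If $x_2=0$, then $x_1=h_1>\frac12$, which is impossible. So $x_2>0$, and likewise $x_1>0$. Now $(1+W_{12})x_2=x_1+x_2-h_1<0$, so $W_{12}<-1$, and likewise $W_{21}<-1$. Hence $(1+W_{12},\,1+W_{21})/(1-W_{12}W_{21})$ is a positive local fixed point, and $\{1,2\}\in\FP(W_1,1)$. So (b) holds.
\end{proof}

If the coupling occurs in at least one nondegenerate network, then nondegenerate choices of modules are dense, because nondegeneracy is the nonvanishing of finitely many polynomials. The open set above then contains nondegenerate networks.

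\subsection{Proof of Theorem \ref{thm:index}: index and stability}

\begin{proof}
Let $\sigma=\supp x$, $\sigma_\ell=\supp\xi_\ell$, $Q=Q(\xi)$ and $D=\bigoplus_{\ell\in\omega}(I-W_{\sigma_\ell})$. Let $U$ and $\Xi$ be the $\sigma\times\omega$ matrices whose $\ell$th columns are $\one$ and $\xi_\ell$, respectively, on $\sigma_\ell$, and zero elsewhere. Let $\Gamma$ be the $\omega\times\sigma$ matrix whose $k$th row is $\gamma_{k\ell}\T$ on $\sigma_\ell$ for $\ell\ne k$, and zero on $\sigma_k$. Then
\[
I-W_\sigma=D-U\Gamma,\qquad D\Xi=U,\qquad\Gamma\Xi=Q_\omega .
\]
Hence $\det(I-W_\sigma)=\det D\,\det(I-\Xi\Gamma)=\det D\,\det(I-Q_\omega)$, which gives the index formula.

Suppose $W$ is symmetric. The matrix $P=U\T\Xi$ is diagonal with positive diagonal, so $\RR^\sigma=\ker U\T\oplus\operatorname{im}\Xi$. Since $D\Xi=U$ and $(I-W_\sigma)\Xi=U(I-Q_\omega)$, this decomposition is orthogonal for both symmetric forms $D$ and $I-W_\sigma$. The forms agree on $\ker U\T$. On $\operatorname{im}\Xi$ their Gram matrices are $P$ and $P(I-Q_\omega)$. The first is positive definite. The second is congruent to the symmetric matrix $P^{1/2}(I-Q_\omega)P^{-1/2}$, which is similar to $I-Q_\omega$. Sylvester's law of inertia gives the formula for $u(x)$.

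By nondegeneracy, inactive neurons receive strictly negative input at $x$ and at each $\xi_\ell$. The same holds at $v$, since the input to a node $k\notin\omega$ equals the input to the neurons of $\tau_k$ at $x$. So each of these networks is affine near its fixed point, and its inactive nodes contribute eigenvalues $-1$. The remaining eigenvalues are real and nonzero. In each case, stability is therefore equivalent to $u=0$.

Finally, consider the nondegenerate rank-1 gluing
\[
W=\left[\begin{array}{cc|c}0&-7/8&-2/3\\0&0&-2/3\\\hline-6&0&0\end{array}\right],\qquad\theta=1 .
\]
The local fixed points $\xi_1=(\frac18,1)$ and $\xi_2=1$ are stable, since $W_1$ and $W_2$ are nilpotent. The quotient has $Q_{12}=-\frac23$, $Q_{21}=-\frac34$ and eigenvalues $\pm1/\sqrt2$, so its fixed point $v=(\frac23,\frac12)$ is stable. The characteristic polynomial $\lambda^3-4\lambda+\frac72$ of $W$ is positive at $-2$, so it has a root below $-2$. The other two roots have sum greater than $2$, so one has real part greater than $1$. Thus $x$ is unstable.
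\end{proof}

\subsection{Proof of Theorem \ref{thm:skeleton}: reduction to the skeleton}

We first reduce the parameters to one per node. For a graph $G$ with adjacency matrix $A$ and $t\in(0,1)^n$, put $A_t=A+\diag(t)$. A nonzero vector $p\ge0$ is an \emph{equilibrium with value $c$} if $A_tp\le c\one$, with equality on $\supp p$. Let $E(G,t)$ be the set of supports of equilibria. Evaluating $c=(A_tp)_i$ at some $i\in\supp p$ gives
\begin{equation}\label{eq:value}
0<c<\one\T p .
\end{equation}
Up to scale these are the symmetric Nash equilibria of the game $A_t$. The next lemma is a variant of the classical correspondence between competitive equilibria and games \cite{HS}; see also \cite[Lemma 2.1]{Geneson} for a related normalization of CTLNs.

\begin{lemma}\label{lem:normal}
Consider a gCTLN on $G$ with $\theta=1$, and let $t_j=\delta_j/(\eps_j+\delta_j)$. If $x$ is a fixed point, then $p_j=(\eps_j+\delta_j)x_j$ defines an equilibrium with value $\sum_j(1+\delta_j)x_j-1$. Every equilibrium is a positive multiple of one obtained in this way. In particular, $\FP(G)=E(G,t)$.
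\end{lemma}

\begin{proof}
A vector $x\ge0$ is a fixed point if and only if $(W-I)x+\one\le0$, with equality on $\supp x$. Checking edges, nonedges and the diagonal gives
\[
(W-I)_{ij}=-(1+\delta_j)+(\eps_j+\delta_j)(A_t)_{ij},
\]
and the first claim follows. Conversely, let $p$ be an equilibrium with value $c$, and put $x_j=p_j/(\eps_j+\delta_j)$. By \eqref{eq:value} and $\eps_j<1$, the number $\sum_j(1+\delta_j)x_j-c$ is positive. Rescale $p$, $c$ and $x$ to make it equal to $1$. Then $x$ is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:skeleton}]
Let $x=\xi_\ell$ be a fixed point of component $\ell$ with unit input. Let $p$ and $c$ be the corresponding equilibrium and value. For $k\ne\ell$,
\[
Q(\xi)_{k\ell}=\begin{cases}
-\sum_j(1-\eps_j)x_j=-1+(\one\T p-c)&\text{if }\ell\to k,\\[2pt]
-\sum_j(1+\delta_j)x_j=-1-c&\text{if }\ell\not\to k.
\end{cases}
\]
Put $\hat\eps_\ell=\one\T p-c$ and $\hat\delta_\ell=c$. Both are positive by \eqref{eq:value}, and $\hat\eps_\ell=1-\sum_j(1-\eps_j)x_j<1$. So $Q(\xi)$ is a gCTLN on $H$, with reduced parameters
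\begin{equation}\label{eq:that}
\hat t_\ell=c/\one\T p .
\end{equation}
If $\FP(H)=\mathcal F$ for all parameters, Theorem \ref{thm:quotient}(a) gives \eqref{eq:rule}. For the converse, take single nodes as components.
\end{proof}

Every $t\in(0,1)^N$ comes from some gCTLN parameters, so the same argument shows that
\begin{equation}\label{eq:forced}
\omega\text{ is forced}\quad\Longleftrightarrow\quad\omega\in E(H,t)\ \text{ for all }t\in(0,1)^N .
\end{equation}

\subsection{Proof of Theorem \ref{thm:rules}: new gluing rules}

A balancing matrix turns the equilibrium equations into the stationarity equations of a Markov chain.

\begin{lemma}\label{lem:balancing}
If $Y$ is a balancing matrix for $H$, then $\ker Y=\RR\one$, and $[N]\in E(H,t)$ for all $t\in(0,1)^N$.
\end{lemma}

\begin{proof}
Let $L=YA_t$. For $i\ne j$, we have $L_{ij}=-(1-t_j)Y_{ij}$ if $i\to j$, and $L_{ij}=t_jY_{ij}$ otherwise. So $L$ is irreducible with nonpositive off-diagonal entries, and $\one\T L=0$. By (PF), $L$ has rank $N-1$ and $Lp=0$ for some $p>0$. Hence $Y$ has rank at least $N-1$, which gives $\ker Y=\RR\one$. Therefore $A_tp\in\RR\one$.
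\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rules}]
By Theorem \ref{thm:skeleton} and Lemma \ref{lem:normal}, it suffices to show that $E(H,t)=\mathcal F$ for all $t$.

(a) For $H=C_N^r$ and any vector $p$,
\begin{equation}\label{eq:difference}
(A_tp)_i-(A_tp)_{i+1}=p_{i-r}-(1-t_i)p_i-t_{i+1}p_{i+1}.
\end{equation}
If $p$ is an equilibrium and $p_i>0$, the left side is nonnegative, so $p_{i-r}>0$. Thus $\supp p$ is invariant under translation by $-r$, and is a union of residue classes modulo $g=\gcd(N,r)$.

Next we show that every $C_N^r$ has an equilibrium of full support. This is trivial for $N=1$. For $N\ge2$, put $Y_{i,i+r}=1$ and $Y_{i,i+r+1}=-1$, with all other entries zero. The row and column sums vanish, and $Y$ is irreducible because $r$ and $r+1$ generate $\ZZ_N$. Row $i$ of $YA$ is $(e_i-e_{i+r})\T$, where $e_j$ is the $j$th standard basis vector. Moreover, $i\to i+r$ unless $i+r=i$, and $i\not\to i+r+1$. So $Y$ is a balancing matrix, and Lemma \ref{lem:balancing} applies.

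Now let $\omega$ be a union of $s\ge1$ residue classes modulo $g$. Any $r$ consecutive nodes include exactly $sr/g$ elements of $\omega$, so $\omega$ induces a copy of $C_{sN/g}^{sr/g}$. By the previous paragraph, there is $p\ge0$ with support $\omega$ such that $A_tp$ has a constant value $c$ on $\omega$. If $i\notin\omega$, then $p_i=p_{i-r}=0$, and \eqref{eq:difference} gives $(A_tp)_i\le(A_tp)_{i+1}$. Iterating up to the next element of $\omega$ gives $(A_tp)_i\le c$. So $\omega\in E(H,t)$.

(b) An equilibrium exists by Lemmas \ref{lem:response} and \ref{lem:normal}. We show that every equilibrium $p$ has full support. Let $c$ be its value, and put $z=c\one-A_tp\ge0$ and $\eta_j=2t_j-1\in(-1,1)$. Since $2A_t=J+S+\diag(\eta)$, $S\one=0$ and $S^2=J-NI$,
\[
2(Sz)_i=Np_i-\sum_j(1+S_{ij}\eta_j)p_j .
\]
Thus $(Sz)_i<0$ whenever $p_i=0$. If there is such an $i$, then $z\ne0$. As $z$ vanishes on $\supp p$, we get $z\T Sz<0$. This contradicts the skew-symmetry of $S$.
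\end{proof}

\subsection{Proof of Theorem \ref{thm:forced}: forced unions}

\begin{lemma}\label{lem:unique}
Let $A$ be the adjacency matrix of a graph that has an equilibrium of full support for every $t$. Then, for every $t$:
\begin{enumerate}
\item $y\T A_t\ne0$ for every nonzero $y$ with $y\T\one=0$;
\item $\{p\mid A_tp\in\RR\one\}$ is a line spanned by a positive vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $y\T\one=0$, $y\T A_t=0$ and $y_j\ne0$. Obtain $t'$ from $t$ by changing only $t_j$. Then $y\T A_{t'}$ is a nonzero multiple of $e_j\T$. But $y\T A_{t'}p=0$ for a positive equilibrium $p$ at $t'$, a contradiction. This proves (a). By (a), the map $p\mapsto A_tp \bmod\RR\one$ is onto. Its kernel is therefore a line, and it contains a positive vector by hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forced}]
Write $B=A_\omega$. If $p\ge0$ and $B_tp=c\one$, then $a_j=t_jp_j$ and $b_j=(1-t_j)p_j$ define a matched point of $K$. Every matched point arises in this way: take $p=a+b$ and $t_j=a_j/p_j$ on $\supp p$, with the other $t_j\in(0,1)$ arbitrary. We use this correspondence and \eqref{eq:forced} throughout.

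\emph{(a) implies (c).} Lemma \ref{lem:unique} applies to $B$, and gives (F1) and (F2). Consider a full point of $K$, with associated $p$ and $t$. By Lemma \ref{lem:unique}(b), $p$ is a positive multiple of an equilibrium of $H$ with support $\omega$. So the inequalities of (F3) hold at every full point. Full points are dense in $K$, since one can add a small multiple of a full point to any point. This gives (F3).

\emph{(c) implies (a).} Let $\mathcal T$ be the set of $t\in(0,1)^\omega$ for which $B_tp\in\RR\one$ has a solution $p\ge0$ with $\one\T p=1$. It is nonempty by (F1), and closed in $(0,1)^\omega$ by compactness of the simplex.

Let $t\in\mathcal T$. By (F2), every nonzero nonnegative solution is positive. The solution space is a line: otherwise, moving from a positive solution along an independent one, we would reach a nonzero solution on the boundary of the orthant. So $p\mapsto B_tp\bmod\RR\one$ has full rank, and its kernel varies continuously near $t$. Hence $\mathcal T$ is also open, and $\mathcal T=(0,1)^\omega$. For each $t$, extend the positive solution by zero outside $\omega$. By (F3) it is an equilibrium of $H$.

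\emph{(a) is equivalent to (b).} Clearly (a) implies (b). Suppose (a) fails, so that $\omega\notin E(H,t)$ for some $t$. Apply Motzkin's theorem to the system in $(p,c)\in\RR^\omega\times\RR$ that defines an equilibrium with support $\omega$. We obtain $y\in\RR^N$ with
\[
y\T\one=0,\qquad y_k\ge0\quad(k\notin\omega),\qquad(y\T A_t)_j\ge0\quad(j\in\omega),
\]
where at least one of the last inequalities is strict. The same $y$ shows that $\omega\notin E(H,t')$ whenever $y_j(t'_j-t_j)\ge0$ for all $j\in\omega$. These $t'$ include a nonempty open box in $(0,1)^N$.

Let $t_0=\delta/(\eps+\delta)$. For large $m$, the box contains a point with coordinates $t'_\ell=(d_\ell+t_0)/m$, where $0\le d_\ell<m$ are integers. Take the CTLN with components $G_\ell=C_m^{d_\ell}$. The constant vector is an equilibrium of $G_\ell$, so its full node set $\tau_\ell$ is a local support. For any equilibrium of $G_\ell$ with full support, summing the $m$ equations gives $mc=(d_\ell+t_0)\one\T p$. So \eqref{eq:that} gives $\hat t_\ell=t'_\ell$. By Theorem \ref{thm:quotient}(a), $\bigcup_{\ell\in\omega}\tau_\ell$ is not a global support, and (b) fails.

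\emph{Complexity.} By homogeneity, (F1) and each inequality in (F3) can be tested by one linear feasibility problem. For (F2), let $K_\rho$ be the set of points of $K$ with $a$ and $b$ supported in $\rho$. Fix $i\in\omega$ and start with $\rho=\omega\setminus\{i\}$. While there is $j\in\rho$ such that $a_j$ or $b_j$ vanishes identically on $K_\rho$, delete $j$ from $\rho$. No matched point is lost in a deletion.

If $\rho$ becomes empty, no nonzero matched point omits $i$. If the process stops at a nonempty $\rho$, each of the coordinates $a_j,b_j$ with $j\in\rho$ is positive at some point of $K_\rho$. The sum of these points is a nonzero matched point that omits $i$. Running the process for all $i$ decides (F2). In total we solve $O(N^3)$ linear programs with $O(N)$ variables and constraints and coefficients in $\{0,\pm1\}$, each in polynomial time \cite{Schrijver}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cycle}]
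By Theorem \ref{thm:rules}(a), $\omega$ is forced in the cycle it induces, so (F1) and (F2) hold. The equations of $K$ are $a_{j+1}+a_j+b_j=c$. Thus $0\le a_j+b_j\le c$ on $K$, which gives (F3) for nodes receiving at most one edge. The point $(0,\one,1)\in K$ violates (F3) for any node receiving two or more.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}: balancing matrices}

For any $N\times N$ matrix $Y$, put $L^0=YA$ and $L^1=Y(A+I)$, so that $Y=L^1-L^0$. Since $A$ commutes with $A+I$, we have $L^1A+L^0(J-I-A)=L^0J$. The diagonal entries of this identity read
\begin{equation}\label{eq:trace}
\sum_{j:\ i\to j}L^1_{ij}\ +\sum_{j\ne i:\ i\not\to j}L^0_{ij}=(YA\one)_i .
\end{equation}
The first step in part (b) below is in the spirit of the geometric description of hidden Minkowski matrices \cite{ML}. It produces inequalities, which \eqref{eq:trace} then turns into equalities.

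\begin{proof}[Proof of Theorem \ref{thm:structure}]
(a) The set $[N]$ is forced by Lemma \ref{lem:balancing} and \eqref{eq:forced}. For a balancing matrix, every term on the left of \eqref{eq:trace} is zero. So the vector of in-degrees $A\one$ lies in $\ker Y=\RR\one$.

(b) \emph{Step 1: separation.} Fix $i$. Consider all vectors $(A+I)a+Ab-c\one$, where $c\in\RR$, and $a,b\ge0$ have a common nonempty support that omits $i$. They form a convex set, which does not contain $0$ by (F2). So there is a nonzero $y_i$ whose inner product with each of them is nonpositive. As $c$ is arbitrary, $y_i\T\one=0$.

Let $Y$ have rows $y_i\T$. Taking $a=se_j$ and $b=(1-s)e_j$ with $j\ne i$, and letting $s$ tend to $0$ and to $1$, we obtain
\begin{equation}\label{eq:signs}
L^0_{ij}\le0\quad\text{and}\quad L^1_{ij}\le0\qquad(i\ne j).
\end{equation}

\emph{Step 2: irreducibility.} Let $t=\frac12\one$ and $L=YA_t=\frac12(L^0+L^1)$. A positive equilibrium $p$ satisfies $Lp=0$, and no row of $L$ is zero by Lemma \ref{lem:unique}(a). Hence each row has a nonzero off-diagonal entry. Draw an arc from $i$ to $j\ne i$ when $L_{ij}\ne0$, and let $\rho$ be a strongly connected component with no outgoing arcs. Then $|\rho|\ge2$.

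For $i\in\rho$ and $j\notin\rho$, \eqref{eq:signs} and $L_{ij}=0$ give $L^0_{ij}=L^1_{ij}=0$, and hence $Y_{ij}=0$. It follows that
\[
Y_\rho\one=0,\qquad L_\rho=Y_\rho(A_t)_\rho,\qquad L_\rho p_\rho=0 .
\]
By (PF), $L_\rho$ has rank $|\rho|-1$, so $\ker Y_\rho=\RR\one$. For $j\notin\rho$, the equations $L^0_{ij}=0$, $i\in\rho$, say that $(A_{kj})_{k\in\rho}\in\ker Y_\rho$. So this vector is constant, and $\rho$ is simply-embedded. As $H$ is indecomposable, $\rho=[N]$ and $L$ is irreducible.

\emph{Step 3: column sums.} By (PF), there is $w>0$ with $w\T YA_t=0$. Since $w\T Y\one=0$, Lemma \ref{lem:unique}(a) gives $w\T Y=0$. Multiply row $i$ of $Y$ by $w_i$. Now $Y$ has zero row and column sums, while \eqref{eq:signs} and the irreducibility of $L$ are preserved.

\emph{Step 4: equalities.} Sum \eqref{eq:trace} over $i$. The right side becomes $\one\T YA\one=0$. All terms on the left are nonpositive by \eqref{eq:signs}, so all vanish. If $i\to j$, then $L^1_{ij}=0$ and $Y_{ij}=-(YA)_{ij}\ge0$. If $i\not\to j$ and $i\ne j$, then $(YA)_{ij}=0$ and $Y_{ij}=L^1_{ij}\le0$. In both cases $|Y_{ij}|=2|L_{ij}|$, so $Y$ is irreducible. Thus $Y$ is a balancing matrix.

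(c) Strong regularity means that $A$ is symmetric, $A\one=d\one$, and $A^2=dI+\lambda A+\mu(J-I-A)$. Applying the last identity to $\one$ gives $d(d-\lambda-1)=\mu(N-d-1)$. Put
\[
Y=dA-\mu J+\kappa I,\qquad\kappa=\mu+d(\mu-\lambda-1).
\]
Its off-diagonal entries are $d-\mu>0$ on edges and $-\mu<0$ on nonedges, so it is irreducible. Its row and column sums are $d(d-\lambda-1)-\mu(N-d-1)=0$. Finally, $YA=dA^2-\mu dJ+\kappa A$ has off-diagonal entries $\mu-d$ on edges and $0$ on nonedges.
\end{proof}

\section{Discussion}\label{sec:discussion}

The fixed points of a low-rank gluing are determined at two levels: the modules supply the patterns, and the quotient supplies their amplitudes. Theorem \ref{thm:skeleton} also gives a reason to study gCTLNs even if one is interested only in CTLNs. The quotient of a composite CTLN generally has node-dependent parameters, and the proof of Theorem \ref{thm:forced} shows that the reduced parameters arising in this way are dense.

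\paragraph{On the hypotheses.} Theorem \ref{thm:converse} concerns couplings that work for all modules. A particular network can be compositional without being a low-rank gluing. Uniform input is a normalization. For a positive input vector $b$, the substitution $x=\diag(b)x'$ carries Theorems \ref{thm:quotient} and \ref{thm:converse} over to couplings with blocks $b_{\tau_k}\gamma_{k\ell}\T$. In particular, it is not enough for the blocks to have rank one: their columns must be parallel to the input of the receiving module.

\paragraph{Open questions.} Our results concern fixed points, and do not establish the composition of limit cycles observed numerically in \cite{LA}. The example in Theorem \ref{thm:index} shows that even static attractors need not compose, so a theorem about attractors will need further hypotheses. On the combinatorial side, we can test whether a given set is forced, but we have no efficient test for whether a skeleton admits a complete rule of the form \eqref{eq:rule}. It would also be useful to know which graphs have balancing matrices, beyond the families found here.

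\end{document}
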